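# The exact measurement threshold of $\ell_{1,q}$ minimization for signals with intra-group sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-Lipschitz $\ell_{1,q}$ model, $0<q<1$, is the usual choice among the $\ell_{p,q}$ models when the nonzero groups of a signal are themselves sparse. We determine how many Gaussian measurements it needs. For $k$ nonzero groups of length $l$, each with $s$ nonzero entries of a common magnitude, and $k$ large, the sharp threshold is $C_q\,k\,s^{\theta}l^{1-\theta}$, where $\theta=q/(2-q)$ and $C_q$ is explicit. This is polynomial in $l$, whereas plain $\ell_1$ minimization depends on $l$ logarithmically. Below the threshold, the relative error of every global minimizer tends to $\sqrt{(2-q)/q}>1$. We also find the threshold for general magnitudes, for few groups, and for general regularization functions. Finally, we show that the support shrinking algorithm FITS$^3$, started from an $\ell_1$ solution, recovers the signal far below the threshold of the model that it is designed to minimize.

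## 1. Introduction

This paper concerns the group sparse model

$$\min_{x\in\mathbb R^n}\Big\{\mathcal E(x):=\tfrac12\|Ax-b\|_2^2+\alpha\Phi(x)\Big\},\qquad \Phi(x)=\sum_{g\in\mathcal G}\|x_g\|_1^q, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $\alpha>0$, $0<q<1$, and $\mathcal G$ partitions the coordinates into $r$ groups of length $l$. The data are $b=A\underline x+\omega$, with ground truth $\underline x$ and noise $\omega$. As the noise and $\alpha$ vanish, (1.1) becomes

$$\min_x\ \Phi(x)\quad\text{s.t.}\quad Ax=A\underline x. \tag{1.2}$$

We say that $\underline x$ is *recovered* if it is the unique solution of (1.2).

The regularizer is the group bridge of [2] and the case $p=1$ of the $\ell_{p,q}$ regularizer of [3, 4]. Zhao, Dong, Zhao and Wu [1] proposed the algorithm FITS$^3$ for such models. They recommend $p=1$ for signals that are sparse inside the groups, and they observe that it performs much better than $p=2$ on these signals. This raises a question. *How many measurements does intra-group sparsity save in (1.2), and does FITS$^3$ owe its success to minimizing the model?*

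Suppose that $\underline x$ has $k$ nonzero groups with $s$ nonzero entries each. Hierarchical hard thresholding recovers it from $O(ks\log(el/s)+k\log(er/k))$ Gaussian measurements [5]. Plain $\ell_1$ minimization needs about $2ks\log(n/ks)$ [6, 7]. For singleton groups, lowering $q$ can only help uniform recovery [8], although $\ell_1$ can be better on a fixed support and sign pattern [9]. One might therefore expect (1.2) to be about as good as $\ell_1$.

Exact thresholds are known for convex models [7, 10]. For non-convex group models, the closest results are sufficient conditions of restricted eigenvalue or restricted isometry type [3, 11], and orders of Gelfand numbers of mixed-norm embeddings [12]. Gordon's theorem was applied to scalar $\ell_q$ minimization in [13], giving one-sided bounds, and a group $\ell_0$ penalty is studied by message passing in [14]. We know of no earlier result that gives even the order of the threshold of (1.2) under intra-group sparsity.

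Our results are as follows, with $\theta=q/(2-q)$.

1. With many groups, the threshold for a signal $\underline x$ is $C_qN(\underline x)\,l^{1-\theta}$, where $N(\underline x)\le ks^\theta$ is explicit and equality holds for equal magnitudes (Theorem 3.5). For $q=1/2$ the worst case is about $0.668\,k\,s^{1/3}l^{2/3}$. Below it, the relative error for equal magnitudes tends to $\sqrt3$.
2. With few groups, the threshold is $2\kappa s\log(l/s)$, where $\kappa=1+(k^{1/q}-1)^2/(k-1)$ (Theorem 4.1). For $k=2$ and $q=1/2$ this is five times the $\ell_1$ threshold.
3. For every signal and every increasing regularization function, a variational formula locates the transition in $m/n$ up to $O(\sqrt{\log l/l})$ (Theorem 4.2).
4. Started from an $\ell_1$ solution, FITS$^3$ recovers equal-magnitude signals from $(2+\varepsilon)ks\log(n/ks)$ measurements (Theorem 5.1).

The model fails because a few *dense* groups can explain the data more cheaply than the true sparse ones. This is a group version of the quotient property [15]. Our probabilistic tools are Gordon's inequalities [16], and their two-sided use on convex sets is standard [7, 10]. The main work is to make the two sides agree on the non-convex sublevel sets of $\Phi$.

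Section 2 collects notation and tools. Section 3 proves the main theorem, Section 4 treats other regimes, and Section 5 returns to FITS$^3$.

## 2. Notation and preliminary

Unless stated otherwise, $A$ has independent $N(0,1)$ entries. Problem (1.2) depends only on $\ker A$, so orthonormalizing the rows, as in [1], changes nothing. We write $\|\cdot\|=\|\cdot\|_2$. The letter $G$ denotes a standard Gaussian vector, and $w(T)=\mathbb E\sup_{u\in T}\langle G,u\rangle$. "With high probability" (w.h.p.) means with probability tending to one.

Let $\Sigma(k,s,R)$ be the set of nonzero vectors with at most $k$ nonzero groups, at most $s$ nonzero entries per group, and $\ell_1$ norms of the nonzero groups within a factor $R$ of each other. A vector is *flat* if it has exactly $k$ nonzero groups, each with exactly $s$ nonzero entries, all equal to $\pm1$. We write $S$ for the support of $\underline x$ and $a_g=\|\underline x_g\|_1$.

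For $\xi\sim N(0,1)$ and $\lambda\ge0$, put

$$\mu_0=\mathbb P(|\xi|>\lambda),\qquad \mu_1=\mathbb E(|\xi|-\lambda)_+,\qquad \mu_2=\mathbb E(|\xi|-\lambda)_+^2 .$$

Integration by parts gives $\mu_0=\mu_2+\lambda\mu_1$, and a change of variable gives $\mu_2\le e^{-\lambda^2/2}$. Define

$$\gamma=\max_{\lambda\ge0}\frac{\mu_0}{\mu_1^{\theta}\mu_2^{(1-\theta)/2}},\qquad c_\theta=\sqrt{\theta^\theta(1-\theta)^{1-\theta}},\qquad C_q=c_\theta^2\gamma^2. \tag{2.1}$$

The maximum exists because the quotient is continuous and tends to $0$ as $\lambda\to\infty$. Numerically, $C_{1/2}\approx0.668$. We use the identities

$$\tfrac\theta q+\tfrac{1-\theta}2=1,\qquad \theta\big(1-\tfrac q2\big)=\tfrac q2,\qquad (1-\theta)\big(1-\tfrac q2\big)=1-q,$$

and the weighted arithmetic-geometric mean inequality

$$u^\theta v^{1-\theta}\le c_\theta\sqrt{u^2+v^2}\qquad(u,v\ge0). \tag{2.2}$$

Equality holds in (2.2) exactly when $(1-\theta)u^2=\theta v^2$.

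We need two standard width bounds. First, since $\langle G,z\rangle\le\lambda\|z\|_1+\|(|G|-\lambda)_+\|\,\|z\|$, we have as in [6]

$$w\big(\{z\in\mathbb R^d:\|z\|\le1,\ \|z\|_1\le t\}\big)\le\lambda t+\sqrt{d\mu_2(\lambda)}. \tag{2.3}$$

Second, Gaussian concentration gives, for $1$-Lipschitz functions $F_1,\dots,F_J$,

$$\mathbb E\max_iF_i(G)\le\max_i\mathbb EF_i(G)+\sqrt{2\log J}. \tag{2.4}$$

**Lemma 2.1** (Gordon). *Let $t>0$.*

*(i) If $T$ is a subset of the unit sphere and $\sqrt{m-1}\ge w(T)+t$, then $T\cap\ker A=\emptyset$ with probability at least $1-e^{-t^2/2}$.*

*(ii) Let $K$ be nonempty and convex with $0\notin K$, and let $T=\{h/\|h\|:h\in K\}$. If $\sqrt m\le w(T)-t$, then $K\cap\ker A\neq\emptyset$ with probability at least $1-e^{-t^2/2}$. Moreover $w(T)\ge\sqrt{\eta(K)_+}-1$, where*

$$\eta(K)=\mathbb E\sup_{h\in K}\big(2\langle G,h\rangle-\|h\|^2\big).$$

*Proof.* Part (i) is the escape theorem [17, Theorem 9.21]. For (ii), let $F(A)=\min_{\|y\|=1}\sup_{u\in T}\langle y,Au\rangle$. Gordon's min-max inequality [16] gives $\mathbb EF\ge w(T)-\sqrt m$. Since $F$ is $1$-Lipschitz, $F>0$ with the stated probability. By separation, $0$ then lies in $A(\operatorname{conv}T)$, and each point of $\operatorname{conv}T$ is a positive multiple of a point of $K$.

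Finally, $W=\sup_{u\in T}\langle G,u\rangle$ has nonnegative mean and variance at most $1$. Hence $\eta(K)\le\mathbb EW^2\le w(T)^2+1$. ∎

The main theorem is asymptotic, in the following regime.

**Assumption 2.2.** The numbers $q$ and $R$ are fixed, and $k,s,l,r,m$ vary so that

(i) $s=o(l)$, $l=o(m)$ and $m=o(n)$;

(ii) $k\big(s\log(l/s)+\log r\big)=o(m)$;

(iii) $\log r=o(l^{1-\theta})$.

Condition (ii) says that $m$ is well above what hierarchical thresholding needs. If $s=o(l)$, $k(s/l)^\theta\to\infty$ and (iii) holds, then every $m$ of order $ks^\theta l^{1-\theta}$ satisfies the assumption.

## 3. The recovery threshold

Put

$$P=\Big(\frac{m}{C_ql^{1-\theta}}\Big)^{1-q/2},\qquad\text{so that}\qquad c_\theta P^{\theta/q}=\frac{\sqrt m}{\gamma\, l^{(1-\theta)/2}}. \tag{3.1}$$

We show that replacing a part $d$ of the signal by dense groups, without changing the data, costs $(1+o(1))P\|d\|^q$. Thus (1.2) behaves like the deterministic problem $\min_y\{\Phi(y)+P\|y-\underline x\|^q\}$.

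**Lemma 3.1.** *Let $Y=\max_{g}\sup_{z\in\mathbb R^l\setminus\{0\}}\langle G_g,z\rangle/(\|z\|_1^\theta\|z\|^{1-\theta})$. Then*

$$\langle G,z\rangle\le Y\,\Phi(z)^{\theta/q}\|z\|^{1-\theta}\quad(z\in\mathbb R^n),\qquad \mathbb EY\le\big(1+\tfrac1l\big)\gamma\, l^{(1-\theta)/2}+\sqrt{2\log(rl^2)}.$$

*Proof.* The first claim is Hölder's inequality over the groups.

For the second, we first show that for every $u>0$ some $\lambda\ge0$ satisfies $\lambda u+\sqrt{\mu_2}\le\gamma u^\theta$. The function $u(\lambda)=\mu_1/\sqrt{\mu_2}\le\sqrt{\mu_0}$ is continuous and tends to $0$. If $u\le u(0)$, choose $\lambda$ with $u(\lambda)=u$. Then

$$\lambda u+\sqrt{\mu_2}=\mu_0/\sqrt{\mu_2}\le\gamma u^\theta .$$

If $u>u(0)$, take $\lambda=0$, which gives $1\le\gamma u(0)^\theta\le\gamma u^\theta$. With $t=u\sqrt l$, it follows that in dimension $l$ the width in (2.3) is at most $\gamma l^{(1-\theta)/2}t^\theta$.

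Now let $t_i=1+i/l$. Every unit vector of $\mathbb R^l$ has $t_i\le\|z\|_1\le t_{i+1}$ for some $0\le i<l^2$. Therefore

$$Y\le\max_{g,i}\ t_i^{-\theta}\sup\{\langle G_g,z\rangle:\|z\|\le1,\ \|z\|_1\le t_{i+1}\}.$$

Each of these $rl^2$ functions is $1$-Lipschitz and has mean at most $(1+1/l)\gamma l^{(1-\theta)/2}$. Apply (2.4). ∎

**Lemma 3.2.** *Let Assumption 2.2 hold, and fix $\Lambda\ge1$ and $\delta\in(0,1)$. Let $V$ be the set of vectors $v$ with at most $k$ nonzero groups and $\|v\|_1\le\Lambda\sqrt{ks}\,\|v\|$. W.h.p., whenever $0\ne h=v+z\in\ker A$, with $v\in V$ and with $v,z$ disjointly supported,*

$$\big(\Phi(z)/P\big)^{\theta/q}\|z\|^{1-\theta}>(1-\delta)c_\theta\|h\|. \tag{3.2}$$

*In particular, $\Phi(z)>(1-\delta)^2P\|v\|^q$.*

*Proof.* Apply (2.3) with $d=kl$ and $\lambda^2=2\log(l/s)$, and then (2.4) over the at most $r^k$ choices of groups. This gives

$$w(V\cap\{\|v\|\le1\})\le\Lambda\sqrt{2ks\log(l/s)}+\sqrt{ks}+\sqrt{2k\log r}=o(\sqrt m).$$

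Let $T$ be the set of unit vectors having a decomposition that violates (3.2). By Lemma 3.1, (3.1) and Assumption 2.2(iii),

$$w(T)\le o(\sqrt m)+(1-\delta)c_\theta P^{\theta/q}\,\mathbb EY\le(1-\delta+o(1))\sqrt m .$$

Lemma 2.1(i) now gives (3.2). The last claim follows from (2.2), since $\|h\|^2=\|v\|^2+\|z\|^2$ and $q/\theta\le2$. ∎

For $x\in\mathbb R^n$, define its *clipping* $y$ by letting $y_i$ be the point of the segment between $0$ and $\underline x_i$ that is nearest to $x_i$. Put $a'_g=\|y_g\|_1$ and $\rho_g=\|x_{g\setminus S}\|_1$. With $h=x-\underline x$, we have

$$\|x_g\|_1\ge a'_g+\rho_g,\qquad 0\le a_g-a'_g\le\|h_{g\cap S}\|_1,\qquad\|y-\underline x\|\le\|h_S\|. \tag{3.3}$$

**Lemma 3.3** (lower bound on the cost). *Let Assumption 2.2 hold and fix $\varepsilon\in(0,1)$. W.h.p., the following holds for all $\underline x\in\Sigma(k,s,R)$. If $x\ne\underline x$ is feasible for (1.2) and $\Phi(x)\le\Phi(\underline x)$, then its clipping $y$ satisfies*

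$$\Phi(x)>\Phi(y)+(1-\varepsilon)P\|y-\underline x\|^q .$$

*Proof.* Fix a large constant $L$. Call a nonzero group of $\underline x$ *light* if $\rho_g\le La_g$. Let $v$ equal $h$ on $S$ and on all light groups, and $0$ elsewhere. Put $z=h-v$. Then $\Phi(z)=\sum_{g\text{ not light}}\rho_g^q\le\Phi(x)$.

We check that $v\in V$. Let $a_{\min}$ and $a_{\max}$ be the extreme nonzero values of $a_g$. By concavity, (3.3) and $\Phi(x)\le\Phi(\underline x)$,

$$q\big((1+L)a_{\max}\big)^{q-1}\sum_{g\text{ light}}\rho_g\le\sum_g\big[(a'_g+\rho_g)^q-(a'_g)^q\big]\le\sum_g\big[a_g^q-(a_g')^q\big]\le a_{\min}^{q-1}\|h_S\|_1 .$$

The last step uses $(a'_g)^q\ge a_g^{q-1}a'_g$ on the nonzero groups. Hence $\|v\|_1\le\Lambda\|h_S\|_1\le\Lambda\sqrt{ks}\,\|v\|$, where $\Lambda=1+q^{-1}((1+L)R)^{1-q}$.

If $g$ is not light, then $(a'_g)^q\le L^{-q}\rho_g^q$, so $\|x_g\|_1^q\ge(a'_g)^q+(1-L^{-q})\rho_g^q$. Summing over all groups and using Lemma 3.2, we get

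$$\Phi(x)\ge\Phi(y)+(1-L^{-q})\Phi(z)>\Phi(y)+(1-L^{-q})(1-\delta)^2P\|v\|^q .$$

Since $\|v\|\ge\|h_S\|\ge\|y-\underline x\|$, it remains to take $L$ large and $\delta$ small. ∎

**Lemma 3.4** (upper bound on the cost). *Let Assumption 2.2(i) hold and fix $\varepsilon>0$. Let $\underline x$ have at most $s$ nonzero entries per group, and let $y\ne\underline x$ be supported in $S$, both independent of $A$. W.h.p. there is a feasible $x$ with*

$$\Phi(x)\le\Phi(y)+(1+\varepsilon)P\|y-\underline x\|^q .$$

*Proof.* Let $\lambda$ attain the maximum in (2.1), and put $c=(1-\theta)\mu_0/\mu_2$. Fix $0<\delta<\varepsilon$ and set $M=(1+\delta)m$. By homogeneity, we may assume that $d=\underline x-y$ has $\|d\|^2=\theta M$.

Let $J=\lceil M/(cl\mu_0)\rceil$. Then $J\to\infty$ and $J=o(r)$. Choose $J$ groups, and $l-s$ coordinates outside $S$ in each of them. Let $Z$ be the set of vectors supported on these coordinates with $\|z_g\|_1\le cl\mu_1$ for all $g$. The set $K=Z-d$ is convex and does not contain $0$.

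In one chosen group, consider the vector with entries $c\,\mathrm{sgn}(G_i)(|G_i|-\lambda)_+$, scaled down if necessary to satisfy the $\ell_1$ constraint. By the law of large numbers the scaling factor tends to $1$, and

$$l^{-1}\big(2\langle G_g,z_g\rangle-\|z_g\|^2\big)\to2c\mu_0-c^2\mu_2=(1+\theta)c\mu_0$$

in probability. The supremum over the constraint set is nonnegative, so its mean is at least $(1+\theta-o(1))cl\mu_0$. Since $Z$ is orthogonal to $d$,

$$\eta(K)\ge(1+\theta-o(1))M-\theta M=(1-o(1))M .$$

By Lemma 2.1(ii), w.h.p. some $z\in Z$ satisfies $Az=Ad$. Then $x=y+z$ is feasible, and $\Phi(x)\le\Phi(y)+\Phi(z)$.

It remains to compare constants. From (2.1), $C_q^{1-q/2}=\theta^{q/2}c^{1-q}\mu_0/\mu_1^q$. Therefore

$$\Phi(z)\le J(cl\mu_1)^q=(1+o(1))\,M(cl)^{q-1}\frac{\mu_1^q}{\mu_0}=(1+o(1))(1+\delta)^{1-q/2}P\|d\|^q .\qquad∎$$

We now define

$$N(\underline x)=\sup_{y\neq\underline x}\frac{\big(\Phi(\underline x)-\Phi(y)\big)_+^{1+\theta}}{\|\underline x-y\|^{2\theta}},\qquad m^*(\underline x)=C_q\,N(\underline x)\,l^{1-\theta}.$$

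The supremum may be restricted to $y$ supported in $S$. Since $(1+\theta)(1-q/2)=1$, the number $N(\underline x)^{1-q/2}$ is the least constant for which

$$\Phi(\underline x)-\Phi(y)\le N(\underline x)^{1-q/2}\|\underline x-y\|^q\quad\text{for all }y. \tag{3.4}$$

For $y$ supported in $S$, subadditivity and Hölder's inequality bound the left side by $k^{1-q/2}s^{q/2}\|\underline x-y\|^q$. Together with the choice $y=0$, this gives

$$\Phi(\underline x)^{1+\theta}/\|\underline x\|^{2\theta}\le N(\underline x)\le ks^\theta. \tag{3.5}$$

For flat signals the two bounds coincide.

**Theorem 3.5.** *Let Assumption 2.2 hold and fix $\varepsilon\in(0,1)$.*

*(i) W.h.p., all $\underline x\in\Sigma(k,s,R)$ with $m\ge(1+\varepsilon)m^*(\underline x)$ are recovered simultaneously.*

*(ii) If $\underline x\in\Sigma(k,s,R)$ is independent of $A$ and $m\le(1-\varepsilon)m^*(\underline x)$, then w.h.p. $\underline x$ is not a solution of (1.2).*

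*(iii) If in (ii) the signal is flat, so that $m^*=C_qks^\theta l^{1-\theta}$, then w.h.p. every solution $\hat x$ of (1.2) satisfies*

$$\frac{\Phi(\hat x)}{\Phi(\underline x)}=(1+o(1))\Big(\frac m{m^*}\Big)^{1-q/2},\qquad\frac{\|\hat x-\underline x\|}{\|\underline x\|}=\sqrt{\frac{2-q}q}+o(1).$$

*Proof.* Put $\chi=(m/m^*)^{1-q/2}$, so that $P=\chi N(\underline x)^{1-q/2}$.

(i) Here $\chi$ is bounded below by a constant larger than $1$. Suppose that a feasible $x\ne\underline x$ has $\Phi(x)\le\Phi(\underline x)$. Lemma 3.3, with a small enough tolerance, and (3.4) give $\Phi(x)>\Phi(\underline x)$, a contradiction.

(ii) Here $\chi$ is bounded above by a constant less than $1$. Apply Lemma 3.4, with a small enough tolerance, to a vector $y$ that nearly attains equality in (3.4). It gives a feasible $x$ with $\Phi(x)<\Phi(\underline x)$.

(iii) Let the tolerances in Lemmas 3.2–3.4 tend to zero sufficiently slowly. For flat signals, $P\|\underline x\|^q=\chi\Phi(\underline x)$. Lemma 3.4 with $y=0$ gives

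$$\Phi(\hat x)\le(1+o(1))\chi\Phi(\underline x)<\Phi(\underline x). \tag{3.6}$$

Let $y$ be the clipping of $\hat x$. Lemma 3.3 and (3.4) give

$$\Phi(\hat x)\ge\Phi(y)+(1-o(1))\chi\big(\Phi(\underline x)-\Phi(y)\big).$$

Comparing with (3.6) proves the first formula and shows that $\Phi(y)=o(\Phi(\underline x))$. Hence

$$\|y\|^2\le\|y\|_1\le s^{1-q}\Phi(y)=o(ks)=o(\|\underline x\|^2).$$

Write $\hat x-\underline x=v+z$ as in Lemma 3.3, and put $\nu=\|v\|/\|\underline x\|$ and $\zeta=\|z\|/\|\underline x\|$. Since $\|v\|\ge\|y-\underline x\|$, we have $\nu\ge1-o(1)$. Also $\Phi(z)\le\Phi(\hat x)\le(1+o(1))P\|\underline x\|^q$, so (3.2) yields

$$\zeta^{1-\theta}\ge(1-o(1))\,c_\theta\sqrt{\nu^2+\zeta^2}.$$

Thus $(\nu,\zeta)$ is bounded, and by (2.2) each limit point satisfies

$$\zeta^{1-\theta}\ge c_\theta\sqrt{\nu^2+\zeta^2}\ge c_\theta\sqrt{1+\zeta^2}\ge\zeta^{1-\theta}.$$

Equality throughout forces $\nu=1$ and $\zeta^2=(1-\theta)/\theta$. So the squared relative error $\nu^2+\zeta^2$ tends to $1/\theta$. ∎

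**Remark 3.6.** By (3.5), $C_qks^\theta l^{1-\theta}$ is the threshold both for one flat signal and for the whole class $\Sigma(k,s,R)$. If the nonzero entries are independent Gaussians and $s\to\infty$, then (3.5) gives $N(\underline x)\ge((2/\pi)^\theta-o(1))ks^\theta$ w.h.p. So the polynomial growth in $l$ persists.

For $p=2$, the regularizer is differentiable at $\underline x$ along its nonzero groups, so a fixed signal is almost surely not recovered when $m<\min\{kl,n\}$. Hence $p=1$ does improve on $p=2$, as observed in [1]. But it reduces the count $kl$ only by a factor of order $(s/l)^\theta$, rather than $(s/l)\log(l/s)$.

**Remark 3.7.** Some bound on $R$ is necessary. Let $k\ge2$ and $m\le(k-1)l$. Almost surely the columns of the first $k-1$ groups span $\mathbb R^m$. Let $u'$ be a coordinate vector in group $k$, and choose $u$ supported on the first $k-1$ groups with $Au=Au'$.

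Let $\underline x$ have one unit entry in each of those groups and equal $\delta u'$ in group $k$. For $0<t<\delta$, the feasible move $t(u-u')$ changes $\Phi$ by at most $qt(\|u\|_1-\delta^{q-1})$. This is negative for small $\delta$. So with no bound on $R$, uniform recovery needs more than $(k-1)l$ measurements even for $s=1$.

## 4. Other regimes

### 4.1. Few groups

**Theorem 4.1.** *Let $\underline x$ be flat with $k\ge2$. Suppose that $l/s\to\infty$ and $\log r=o(\log(l/s))$, and fix $\varepsilon\in(0,1)$. Put*

$$\kappa=1+\frac{(k^{1/q}-1)^2}{k-1}>k .$$

*If $m\ge(2+\varepsilon)\kappa s\log(l/s)$, then $\underline x$ is recovered w.h.p. If $m\le(2-\varepsilon)\kappa s\log(l/s)$, then w.h.p. it is not a solution of (1.2).*

*Proof.* Let $\Phi(x)\le\Phi(\underline x)$ and use the notation of (3.3). Number the nonzero groups of $\underline x$ as $1,\dots,k$, with $a'_1$ largest. Put $d_g=1-a'_g/s\in[0,1]$ for $g\le k$, and

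$$D=\sum_{g=2}^kd_g,\qquad\rho=\|h_{S^c}\|_1/s .$$

By concavity, moving all mass outside $S$ into group $1$ does not increase $\sum_g(a'_g+\rho_g)^q$. Hence

$$(1-d_1+\rho)^q\le k-\sum_{g=2}^k(1-d_g)^q\le1+D .$$

The function $(1+D)^{1/q}$ is convex on $[0,k-1]$. Using its chord and then the Cauchy–Schwarz inequality, we get

$$\rho\le d_1+\frac{k^{1/q}-1}{k-1}\,D\le\sqrt\kappa\,\|d\|.$$

By (3.3), $\|d\|\le\|h_S\|/\sqrt s$, so $\|h_{S^c}\|_1\le\sqrt{\kappa s}\,\|h_S\|$. By (2.3) with $\lambda^2=2\log(n/s)$, the unit vectors with this property have width at most

$$\sqrt{ks}+\sqrt s+\sqrt{2\kappa s\log(n/s)}=(1+o(1))\sqrt{2\kappa s\log(l/s)}.$$

Lemma 2.1(i) proves the first claim.

For the second, take $d_1=(k-1)/(k^{1/q}-1)$ and $\rho=k^{1/q}-1+d_1$. Let $y$ equal $(1-d_1)\underline x$ on group $1$ and $0$ elsewhere. Then $\|y-\underline x\|^2=s(k-1+d_1^2)=\rho^2s/\kappa$.

Fix a small $\delta>0$. Let $K$ consist of the vectors $y+z-\underline x$, where $z$ is supported in group $1$ outside $S$ and $\|z\|_1\le(1-\delta)\rho s$. This set is convex, and $\Phi(\underline x+h)<\Phi(\underline x)$ for all $h\in K$.

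Among the $l-s$ free coordinates, choose $t=\lceil\kappa s\log(l/s)\rceil$ disjoint blocks of size $\lfloor(l-s)/t\rfloor=(l/s)^{1-o(1)}$. In each block, put the mass $(1-\delta)\rho s/t$ where $|G_i|$ is largest, with the sign of $G_i$. The resulting $h\in K$ has deterministic norm $(1+o(1))\rho\sqrt{s/\kappa}$, and

$$\mathbb E\langle G,h\rangle=(1-\delta-o(1))\rho s\sqrt{2\log(l/s)}.$$

So the normalized set has width at least $(1-\delta-o(1))\sqrt{2\kappa s\log(l/s)}$. Lemma 2.1(ii) completes the proof. ∎

### 4.2. Arbitrary signals and regularization functions

Let $\psi$ be continuous and strictly increasing on $[0,\infty)$ with $\psi(0)=0$. This covers all the functions admitted in [1]. In this subsection, $\Phi(x)=\sum_g\psi(\|x_g\|_1)$. For $v\in\mathbb R^l$, let $f(v,\rho)=\eta(\{h:\|v+h\|_1\le\rho\})$, and define

$$\Delta=\sup\Big\{\sum_gf\big(\underline x_g/\sigma,\rho_g/\sigma\big):\ \sigma>0,\ \rho_g\ge0,\ \sum_g\psi(\rho_g)\le\Phi(\underline x)\Big\}\in[0,n].$$

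**Theorem 4.2.** *Let $\underline x\ne0$ and $t>0$. Each of the following holds with probability at least $1-e^{-t^2/2}$.*

*(i) If $\sqrt{m-1}\ge\sqrt\Delta+5\sqrt{r\log(el)}+t$, then $\underline x$ is recovered.*

*(ii) If $\sqrt m<\sqrt\Delta-1-t$, then $\underline x$ is not a solution of (1.2).*

*Proof.* (ii) Choose $\sigma$ and $(\rho_g)$ for which the sum exceeds $(\sqrt m+1+t)^2$. Since $f$ is continuous in $\rho$, we may assume $\sum_g\psi(\rho_g)<\Phi(\underline x)$. The sum equals $\eta(K)$ for the convex set

$$K=\{h:\|\underline x_g+\sigma h_g\|_1\le\rho_g\text{ for all }g\},$$

which does not contain $0$. Apply Lemma 2.1(ii).

(i) Let $T$ be the set of unit vectors $u$ with $\Phi(\underline x+\sigma u)\le\Phi(\underline x)$ for some $\sigma>0$. Put

$$D_g(\sigma,u)=\frac{\|\underline x_g+\sigma u_g\|_1-a_g}{\sigma}.$$

This is nondecreasing in $\sigma$ by convexity, and $|D_g|\le\|u_g\|_1$. For $\nu\in\mathbb Z^r$, let

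$$U(\sigma,\nu)=\{u:\|u\|\le1,\ D_g(\sigma,u)\le\nu_g/\sqrt n\text{ for all }g\}.$$

Call $(\sigma,\nu)$ *admissible* if some unit vector $u^\circ$ satisfies $\Phi(\underline x+\sigma u^\circ)\le\Phi(\underline x)$ and $\nu_g=\lceil\sqrt nD_g(\sigma,u^\circ)\rceil$ for all $g$. The admissible sets cover $T$. Every admissible $\nu$ has $\|\nu\|_1\le n+r$, so at most $2^r\binom{n+2r}{r}\le(6el)^r$ vectors $\nu$ occur.

Fix an admissible pair and put $\rho_g=\|\underline x_g+\sigma u^\circ_g\|_1$. Every $u\in U(\sigma,\nu)$ satisfies $\|\underline x_g+\sigma u_g\|_1\le\rho_g+\sigma/\sqrt n$. Shrinking each group of $\underline x+\sigma u$ towards $0$ gives a vector $u'$ with

$$\|\underline x_g+\sigma u'_g\|_1\le\rho_g,\qquad\|u-u'\|\le\sqrt{r/n}=l^{-1/2}.$$

For $c>0$, apply the definition of $\Delta$ at scale $\sigma/c$ to the vectors $cu'$. This gives

$$2c\,\mathbb E\sup_{u}\langle G,u'\rangle\le\Delta+c^2(1+l^{-1/2})^2 .$$

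Optimizing $c$ and using $\Delta\le n$, we obtain

$$w(U(\sigma,\nu))\le(1+l^{-1/2})\sqrt\Delta+\sqrt{n/l}\le\sqrt\Delta+2\sqrt r .$$

For fixed $\nu$, the sets $U(\sigma,\nu)$ are nested in $\sigma$. By monotone convergence, their union over all admissible $\sigma$ obeys the same bound. Now (2.4) gives

$$w(T)\le\sqrt\Delta+2\sqrt r+\sqrt{2r\log(6el)}\le\sqrt\Delta+5\sqrt{r\log(el)},$$

and Lemma 2.1(i) applies. ∎

## 5. FITS$^3$ below the threshold

We return to $\psi(t)=t^q$. For $p=1$, the algorithm of [1] takes parameters $\tau>0$, $\beta>\|A\|_2^2$ and $t_j\in[0,1]$. It sets $\tilde x^{-1}=x^0$ and repeats three steps.

1. Obtain $\tilde x^j$ from $x^j$ by deleting the groups with $\|x^j_g\|_1<\tau$.
2. Put $z^j=\tilde x^j+t_j(\tilde x^j-\tilde x^{j-1})$ on the surviving groups, and $z^j=0$ elsewhere.
3. On each surviving group, obtain $x^{j+1}_g$ by soft thresholding $\big(z^j-\beta^{-1}A^\top(Az^j-b)\big)_g$ at level $\alpha q\|\tilde x^j_g\|_1^{q-1}/\beta$. The other groups stay zero.

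The experiments in [1] start from an approximate $\ell_1$ solution. We use an exact one.

**Theorem 5.1.** *Let $\underline x\in\Sigma(k,s,R)$ and $\tau<a_{\min}$. Let $A$ be any matrix such that*

$$\|h_{S^c}\|_1>R^{1-q}\|h_S\|_1\quad\text{for all }h\in\ker A\setminus\{0\}. \tag{5.1}$$

*There are $C,\alpha_0>0$, depending only on $A,\underline x,q,R,\tau,\beta$, with the following property. If $\|\omega\|\le\alpha\le\alpha_0$ and $x^0$ minimizes $\frac12\|Ax-b\|^2+\alpha\|x\|_1$, then $\|x^j-\underline x\|\le C\alpha$ for all $j$.*

*For Gaussian $A$, (5.1) holds w.h.p. if $n/(ks)\to\infty$ and $m\ge(2R^{2-2q}+\varepsilon)ks\log(n/ks)$.*

*Proof.* A unit vector violating the inequality in (5.1) has $\|h_{S^c}\|_1\le R^{1-q}\sqrt{ks}$. So the last claim follows from (2.3) with $\lambda^2=2\log(n/ks)$ and Lemma 2.1(i).

By (5.1) and compactness, there are $c_1,c_2>0$ such that

$$\|h_{S^c}\|_1-R^{1-q}\|h_S\|_1\ge c_1\|h\|-c_2\|Ah\|\quad\text{for all }h. \tag{5.2}$$

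The left side is at most $\|\underline x+h\|_1-\|\underline x\|_1$. Also, for any fixed $c$,

$$c\alpha\|Ah\|-\tfrac12\|Ah-\omega\|^2\le(c+c^2/2)\alpha^2. \tag{5.3}$$

Comparing the $\ell_1$ objective at $x^0$ and at $\underline x$ therefore gives $\|x^0-\underline x\|=O(\alpha)$.

For small $h$, expand $t^q$ at each nonzero $a_g$. On the zero groups, use $t^q\ge qa_{\max}^{q-1}t$ for small $t$. This gives

$$\Phi(\underline x+h)-\Phi(\underline x)\ge qa_{\max}^{q-1}\big(\|h_{S^c}\|_1-R^{1-q}\|h_S\|_1\big)-O(\|h\|^2).$$

With (5.2) and (5.3), we obtain $c_3,\delta>0$ such that

$$\mathcal E(\underline x+h)\ge\alpha\Phi(\underline x)+c_3\alpha\|h\|-O(\alpha^2)\qquad\text{for }\|h\|\le\delta. \tag{5.4}$$

For small $\alpha$, the first thresholding step keeps exactly the nonzero groups of $\underline x$. On vectors supported on these groups, $\Phi$ is Lipschitz near $\underline x$. Hence

$$H_0:=\mathcal E(\tilde x^0)+\tfrac\beta2\|\tilde x^0-x^0\|^2\le\alpha\Phi(\underline x)+O(\alpha^2).$$

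By (5.4), we can choose $C$ so that $\|x^0-\underline x\|\le C\alpha$, and so that $\|x-\underline x\|\le C\alpha$ whenever $\|x-\underline x\|\le\delta$ and $\mathcal E(x)\le H_0$.

Suppose that $x^0,\dots,x^j$ lie within $C\alpha$ of $\underline x$. For small $\alpha_0$, the surviving groups are still the true ones, and $\tilde x^i=x^i$ for $1\le i\le j$. The update formula gives $\|x^{j+1}-\underline x\|=O((C+1)\alpha)\le\delta$.

We now use the descent argument of [1, Lemma 4.1]. On the surviving groups, each $x^{i+1}$ minimizes a $\beta$-strongly convex majorant of $\mathcal E$. The value of this majorant at $\tilde x^i$ is at most $\mathcal E(\tilde x^i)+\frac\beta2\|\tilde x^i-z^i\|^2$. Therefore

$$\mathcal E(x^{i+1})+\tfrac\beta2\|x^{i+1}-\tilde x^i\|^2\le\mathcal E(\tilde x^i)+\tfrac\beta2\|\tilde x^i-\tilde x^{i-1}\|^2\qquad(0\le i\le j).$$

Thus $\mathcal E(x^{j+1})\le H_0$, and so $\|x^{j+1}-\underline x\|\le C\alpha$. This closes the induction. ∎

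**Corollary 5.2.** *Let Assumption 2.2 hold, let $\underline x$ be flat and $\tau<s$, and suppose that*

$$(2+\varepsilon)ks\log(n/ks)\le m\le(1-\varepsilon)C_qks^\theta l^{1-\theta}.$$

*W.h.p. the following holds as $\alpha\to0$ with $\|\omega\|\le\alpha$. All FITS$^3$ iterates from the $\ell_1$ start have error $O(\alpha)$. Every cluster point of the global minimizers of (1.1) has relative error $\sqrt{(2-q)/q}+o(1)$.*

*Proof.* Let $x_\alpha$ minimize (1.1) and let $\hat x$ solve (1.2). From $\mathcal E(x_\alpha)\le\mathcal E(\hat x)$ we get $\Phi(x_\alpha)\le\Phi(\hat x)+\alpha/2$ and $Ax_\alpha\to A\underline x$. So $x_\alpha$ is bounded and its cluster points solve (1.2). Apply Theorems 3.5(iii) and 5.1. ∎

For example, take $q=1/2$, $s=1$, $k=l$ and $r=l^2$. The corollary then covers the whole range $l\log l\ll m\le(1-\varepsilon)C_{1/2}\,l^{5/3}$.

## 6. Conclusions

The $\ell_{1,q}$ model benefits only partly from intra-group sparsity. With many groups, its threshold $C_qks^\theta l^{1-\theta}$ is a geometric mean of the number of nonzero entries and the total size of the nonzero groups. Lowering $q$ moves the exponent towards the larger quantity.

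In a polynomially wide range of $m$, the true signal is only a local minimizer, and the global minimizers are worse estimates than the zero vector. In that range, FITS$^3$ succeeds because it stays near its $\ell_1$ start, and an exact global solver would fail.

The explicit thresholds are asymptotic and concern Gaussian matrices. Between the regimes of Theorems 3.5 and 4.1 we have only the variational formula of Theorem 4.2.
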